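\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{From approximate to exact controllability of interacting crowds with bounded controls on a closed manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a crowd on a closed manifold, with a smooth nonlocal interaction of any strength. The control enters linearly, takes values in a fixed compact convex set, and may be localized.

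We prove that, if the continuity equation is approximately controllable at some time, then at some possibly larger time every smooth positive density can be steered exactly to every other one by a smooth control. No rank condition is needed, and the conclusion survives small perturbations of the interaction.

The same hypothesis gives exact controllability of $N$ individually controlled agents, for all large $N$ and at a time independent of $N$, if the first Betti number is zero or if the control fields span at one point. On the two-torus this can fail. When the control fields span at one point, as a localized control does, both infimum times for exact controllability are at most twice the one for approximate controllability.
\end{abstract}

\section{Introduction and main results}

Groups of pedestrians, vehicles or robots consist of many agents, each of which adjusts its velocity to the others. To control such a crowd is to bring it to a prescribed configuration with limited means, for instance by a bounded action on a small region. Two descriptions are in use. A microscopic model follows each agent. A macroscopic model follows the density, which solves a continuity equation where interactions appear as a nonlocal term, see \textit{e.g.} \cite{CGL}.

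Duprez, Morancey and Rossi \cite{DMR1,DMR2} studied both models in $\R^d$, for agents that do not interact and a control supported in a fixed region. In \cite{DMR2} they computed the infimum time for three problems: exact and approximate control of the microscopic model, and approximate control of the macroscopic one. They set aside the fourth problem, because a Lipschitz flow is a homeomorphism and cannot join arbitrary measures. They named interacting crowds as the next goal.

For smooth positive densities on a closed manifold, Moser's theorem \cite{Moser} removes this obstruction. Exact results are known for non-interacting agents with driftless controllable dynamics \cite{AC,CV,KL}; see also \cite{Rag} for linear dynamics. Much less is known with interactions. Approximate flocking is obtained in \cite{PRT} with a moving control region, and finitely many observables are controlled locally in \cite{GPS}. The closest work is by Pogodaev and Rossi \cite{PR}, who use a fixed control region to reduce suitable errors of size $\eps$ around a trajectory to size $\eps^{1+\kappa}$. They also point out the main difficulty: correcting some agents changes the velocity of all the others.

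This article compares the four problems for interacting crowds. We show that three of them are always equivalent, and that the remaining one is equivalent to them unless the state space has nontrivial first cohomology. The exceptional problem is exact control of the \emph{microscopic} model.

We denote by $\PP(M)$ the set of probability measures on the state space $M$, and by $W_1$ the Wasserstein distance. For $X=(x_1,\dots,x_N)\in M^N$ we set $\mu_X=\frac1N\sum_i\delta_{x_i}$. The microscopic model is
\begin{equation}\label{micro}
\dot x_i=V[\mu_X](x_i)+f(x_i)u_i(t),\qquad i=1,\dots,N,
\end{equation}
with measurable controls $u_i(t)\in U$. The macroscopic model is
\begin{equation}\label{macro}
\partial_t\mu+\nabla\cdot\big((V[\mu]+fu)\mu\big)=0,
\end{equation}
where $u(t,x)\in U$ is measurable in $t$ and uniformly Lipschitz in $x$. The following condition is assumed throughout.

\begin{cond}[Regularity and bounded controls]\label{c1}
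$M$ is a compact connected Riemannian manifold without boundary, of dimension $d\geq1$, and:
\begin{enumerate}
\item[(i)] $f(x)u=\sum_{k=1}^m u^kf_k(x)$, where the $f_k$ are smooth vector fields.
\item[(ii)] $U\subset\R^m$ is compact and convex, with $0$ in its interior.
\item[(iii)] For smooth maps $K:M\times M\to\R^n$ and $v:M\times\R^n\to TM$,
\begin{equation}\label{V}
V[\mu](x)=v\Big(x,\int_M K(x,y)\,d\mu(y)\Big)\in T_xM.
\end{equation}
\end{enumerate}
\end{cond}

We call the control \emph{localized} if $f(x)$ is onto for $x$ in a nonempty open set $\omega$, and zero elsewhere. Let $\mathcal D$ be the set of smooth positive probability densities with respect to the normalized volume $\vol$. We identify them with the corresponding measures.

\begin{definition}
Let $T>0$.
\begin{itemize}
\item System \eqref{micro} is \textbf{approximately controllable} at time $T$ if, for each $\eps>0$, all large $N$ and all $X^0,X^1\in M^N$, some solution starting from $X^0$ satisfies $W_1(\mu_{X(T)},\mu_{X^1})\leq\eps$. It is \textbf{exactly controllable} at time $T$ if, for all large $N$ and all $X^0,X^1$, one can achieve $X(T)=X^1$.
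\item System \eqref{macro} is \textbf{approximately controllable} at time $T$ if, for each $\eps>0$ and all $\rho^0,\rho^1\in\mathcal D$, some solution starting from $\rho^0$ satisfies $W_1(\mu_T,\rho^1)\leq\eps$. It is \textbf{exactly controllable} at time $T$ if one can always achieve $\mu_T=\rho^1$ with $u\in C^\infty([0,T]\times M;U)$.
\end{itemize}
\end{definition}

Each property persists at later times, and each exact property implies the approximate one. We denote by $T_a$ the infimum time for approximate controllability of System \eqref{macro}. We denote by $T_e^{\rm mic}$ and $T_e$ the infimum times for exact controllability of Systems \eqref{micro} and \eqref{macro}.

\subsection{Exact control of microscopic models}

\begin{theorem}[Exact control of microscopic models]\label{thmicro}
Assume Condition \ref{c1}.
\begin{enumerate}
\item[(i)] System \eqref{micro} is approximately controllable at time $T$ if and only if System \eqref{macro} is.
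\end{enumerate}
Assume moreover that $T_a<\infty$.
\begin{enumerate}
\item[(ii)] It holds $T_e^{\rm mic}<\infty$ if and only if, for one $N\geq1$ and one time, every point of $M^N$ can be steered to every point of $M^N$.
\item[(iii)] If $H^1(M;\R)=0$, then $T_e^{\rm mic}<\infty$.
\item[(iv)] If $f$ is onto at one point, then $T_a\leq T_e^{\rm mic}\leq 2T_a$. Suppose further that the control is localized, $d\geq2$, and each of $X^0,X^1$ consists of distinct points. Then, at any time larger than $2T_a$ and for all large $N$, one can take $u_i(t)=u(t,x_i(t))$ with a single smooth $u$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{smicro}. The last statement covers controls shared by all agents, as in \cite{DMR2}. In Section \ref{sex} we give a system on the two-torus with $T_a<\infty$ and $T_e^{\rm mic}=\infty$, so the hypothesis of Item (iii) cannot be dropped.

\subsection{Exact control of macroscopic models}

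Our main result needs no hypothesis on the rank of $f$ or on the topology of $M$.

\begin{theorem}[Exact control of macroscopic models]\label{thmacro}
Assume Condition \ref{c1} and $T_a<\infty$.
\begin{enumerate}
\item[(i)] System \eqref{macro} is exactly controllable at some time $T'$. There is $\delta>0$ such that this remains true, at the same time $T'$, when $V$ is replaced by any $\widetilde V$ of the form \eqref{V} with $\sup_{\mu\in\PP(M)}\|\widetilde V[\mu]-V[\mu]\|_{C^1}\leq\delta$.
\item[(ii)] If $f$ is onto at one point, then Item (i) holds for every $T'>2T_a$. In particular, $T_a\leq T_e\leq 2T_a$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{smacro}. Smooth controls preserve $\mathcal D$, so the set that they reach from a point of $\mathcal D$ is as large as it can be.

The two theorems reduce exact control of the partial differential equation to an estimate on finitely many agents. Here is an application to short-range forces obeying the law of action and reaction, with no smallness assumption.

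\begin{corollary}\label{cor}
Let $M=\R^d/\mathbb Z^d$ and $\Sigma=\{|x^{(1)}|\leq\ell\}$, where $x^{(1)}$ is the first coordinate and $0<\ell<1/2$. Let $V[\mu]=v+K*\mu$, with $v,K$ smooth, $v^{(1)}\geq c>0$, $K$ odd and $K=0$ outside $\Sigma$. Set $k=\|K\|_\infty$. Let $f(x)u=\chi(x)u$, with $\chi$ smooth and equal to $1$ on $\Sigma$, and let $U$ be the closed ball of radius $\|v\|_\infty+k+\sqrt d$. Then System \eqref{macro} is exactly controllable at every time larger than $8\big(1+1/c+k(1+k)/c^2\big)$.
\end{corollary}

\begin{remark}
The bound on the control is needed. On the two-torus, take $V=0$, $U=\R$ and $fu=u\alpha$, where $\alpha$ has Liouville slope. The orbits of $\alpha$ are dense, which gives approximate controllability at every time. Exact controllability would give a smooth solution of $\alpha\cdot\nabla g=\rho^0-\rho^1$ for all data, and this is false. We give no formula for the minimal time between two given crowds. We also do not know whether the factor $2$ is optimal, or whether $T_e/T_a$ is bounded in general.
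\end{remark}

In finite dimension, Sussmann \cite{Sus} showed by a maximal rank argument that a controllable system has trajectories of full rank, and deduced stability under perturbation; see also \cite{GS,Jou}. We use that argument for one agent in a given field (Lemma \ref{lsus}). For the crowd, we replace the rank by a Fredholm corank, which we minimize over motions from one Dirac mass to another. The minimum is zero if one may shift mass between paths having the same ends. Finitely many agents cannot do this continuously, and this is where cohomology enters. Passing through an auxiliary trajectory with controllable linearization is in the spirit of Coron's return method \cite{Coron}.

Section \ref{splan} describes crowds as measures on controls. Section \ref{sblock} constructs the auxiliary trajectory. The theorems are proved in Sections \ref{smicro} and \ref{smacro}, and Section \ref{sex} treats the two examples.

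\section{Plans and approximate controllability}\label{splan}

In this section, we place both models in a common relaxed setting. Such formulations are classical, see \textit{e.g.} \cite{CLOS}.

\subsection{Plans}

Let $\U_\tau=L^\infty(0,\tau;U)$, a compact metrizable convex set for the weak-$*$ topology. Let $\mathcal X$ be the Banach space of continuous curves of $C^1$ vector fields on $[0,\tau]$. For $b\in\mathcal X$, let $X^b_t(x,u)$ be the solution of $\dot X=b_t(X)+f(X)u(t)$ starting from $x$.

We use the following standard facts. The trajectory is a $C^1$ function of $(x,b,u)$, with $u\in L^\infty$. The trajectory and its derivatives in $x$, in $b$ and in finitely many fixed directions of $u$ are jointly continuous when $u$ stays bounded and carries the weak-$*$ topology. This holds because the equation and its linearization are affine in $u$.

A \textbf{plan} of duration $\tau$ is a measure $\eta\in\PP(M\times\U_\tau)$. Given an external field $e\in\mathcal X$, Dobrushin's argument \cite{Dob} gives a unique $b\in\mathcal X$ such that
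\[
b_t=e_t+V[\mu_t],\qquad \mu_t=X^b_t\#\eta.
\]
We call $b$ the field of the plan and $\mu$ its curve. They are continuous in $(\eta,e)$. Unless $e$ is mentioned, it is zero. By Gronwall's lemma, adding $e$ moves every trajectory by at most $C\|e\|$, with $C$ independent of $\eta$.

A plan starting from $\delta_a$ is regarded as a measure on $\U_\tau$. If one plan ends where another starts, we \emph{glue} them by making them conditionally independent given the position at the junction. At a Dirac mass, this is the product. Concatenation is denoted by $*$. Reversing time turns plans for $(V,f)$ into plans for $(-V,-f)$.

Averaging the controls of a plan gives a feedback, which is usually irregular; see \cite{Ela} and its references. In the following case it is smooth.

\begin{lemma}\label{lsmooth}
Consider a plan $\eta=\int q_\alpha\otimes\delta_{u_\alpha}\,d\lambda(\alpha)$, where $\lambda$ is a finite measure. Assume that $q_\alpha\in C^\infty(M;\R_+)$ and $u_\alpha\in C^\infty([0,\tau];U)$ are measurable in $\alpha$ and bounded in each $C^k$. Assume that $\min q_\alpha>0$ for a set of $\alpha$ of positive measure. Then the curve of $\eta$ solves \eqref{macro} with a smooth control.
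\end{lemma}

\begin{proof}
Let $\rho_\alpha(t)$ be the density of $X^b_t(\cdot,u_\alpha)\#q_\alpha$, and let $\rho=\int\rho_\alpha d\lambda>0$. If $b$ is $C^j$ in time with values in $C^\infty$, then $\rho_\alpha$ is $C^{j+1}$ in time, uniformly in $\alpha$. Hence so is $b=V[\rho]$. By induction, all these functions are smooth. The control $u=\rho^{-1}\int u_\alpha\rho_\alpha d\lambda$ is smooth, and takes values in $U$ by convexity. Integrating the continuity equations of the $\rho_\alpha$ gives \eqref{macro}.
\end{proof}

\begin{lemma}\label{lapprox}
Let $\eta$ be a plan starting from $\mu$. Let $\mathcal O\subset M\times\U_\tau$ be an open set that contains $\supp\eta$ and projects onto $M$. Then $\eta$ is a limit of plans
\begin{equation}\label{simple}
\textstyle\sum_j\chi_j\mu\otimes\delta_{g_j},
\end{equation}
where $(\chi_j)$ is a finite smooth partition of unity, $g_j\in C_c^\infty((0,\tau);\operatorname{int}U)$ and $\supp\chi_j\times\{g_j\}\subset\mathcal O$.

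Moreover, if $\mu_X\to\mu$ along a sequence of configurations with $N\to\infty$, there are indices $j(i)$ with $\chi_{j(i)}(x_i)>0$ such that $\frac1N\sum_i\delta_{(x_i,g_{j(i)})}$ tends to \eqref{simple}.
\end{lemma}

\begin{proof}
Choose a compact set $\mathcal K$ with $\supp\eta\subset\mathcal K\subset\mathcal O$ that projects onto $M$. Take a smooth partition of unity $(\phi_k)$ with small supports. If $\int\phi_kd\mu>0$, approximate the normalized second marginal of $\phi_k\eta$ by a finite convex combination $\sum_lc_{kl}\delta_{g_{kl}}$, with $g_{kl}$ close to its support. Otherwise take a single $g_{k1}$ close to some $u$ with $(x,u)\in\mathcal K$ and $x\in\supp\phi_k$, and set $c_{k1}=1$. The functions $c_{kl}\phi_k$ then do the job.

For the last statement, draw the $j(i)$ independently with probabilities $\chi_j(x_i)$ and apply the law of large numbers.
\end{proof}

\subsection{Approximate controllability of Systems \eqref{micro} and \eqref{macro}}

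\begin{proposition}\label{pequiv}
For each of the two systems, approximate controllability at time $T$ is equivalent to:
\begin{equation}\label{P}
\text{any two elements of $\PP(M)$ are joined by a plan of duration $T$.}
\end{equation}
\end{proposition}

\begin{proof}
A solution of either system is the curve of a plan, obtained by recording the control along each trajectory. Plans form a compact set, and both $\mathcal D$ and the empirical measures with large $N$ are dense in $\PP(M)$. Hence either property implies \eqref{P}.

Assume \eqref{P}. Approximate a plan from $\rho^0$ to $\rho^1$ by \eqref{simple}, and mix it with a small multiple of $\rho^0\otimes\delta_0$. Lemma \ref{lsmooth} then gives approximate controllability of \eqref{macro}. If it failed for \eqref{micro}, it would fail for a fixed $\eps$ along a sequence with $N\to\infty$, $\mu_{X^0}\to\mu^0$ and $\mu_{X^1}\to\mu^1$. Lemma \ref{lapprox}, applied to a plan from $\mu^0$ to $\mu^1$, excludes this.
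\end{proof}

From here to the end of Section \ref{smacro}, we assume \eqref{P}. The next lemma gathers all the agents, and not merely most of the mass, near a point. It also holds backward in time.

\begin{lemma}\label{lgather}
Let $a\in M$ and $r>0$. There is $r'>0$ with the following property. For each $\mu\in\PP(M)$, there is a plan \eqref{simple} of duration $T$ such that
\[
X^{b'}_T(x,g_j)\in B_r(a)\qquad\text{for all $j$ and all }x\in\supp\chi_j,
\]
whenever $b'$ is the field of a plan close enough to \eqref{simple}, with an external field $\|e\|\leq r'$.
\end{lemma}

\begin{proof}
Let $\eta$, with field $b$, be a limit point of plans from $(1-\frac1k)\mu+\frac1k\vol$ to $\delta_a$. The support of each of these plans projects onto $M$, and all its points are sent to $a$. By compactness, every $x\in M$ can be steered to $a$ in the field $b$. Thus Lemma \ref{lapprox} applies to $\mathcal O=\{X_T^b\in B_{r/3}(a)\}$. For plans near $\eta$, all trajectories are within $r/3$ of those of $b$. It remains to take $r'=r/(3C)$.
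\end{proof}

\section{Regular blocks}\label{sblock}

In this section, we construct a motion between two Dirac masses around which all the agents can be corrected simultaneously.

\subsection{Blocks and their corank}

A control $u\in\U_\tau$ is \emph{normal}, in a field $b$ and from a point $a$, if there is a finite-dimensional space $\W\subset L^\infty(0,\tau;\R^m)$ such that $u+w\in\U_\tau$ for small $w\in\W$, and $w\mapsto X^b_\tau(a,u+w)$ is a submersion at $0$.

\begin{definition}
A \textbf{normal family} starting from $a$ consists of a compact metric space $\Xi$ of labels, a measure $\eta\in\PP(\Xi)$, a continuous map $u:\Xi\to\U_\tau$, a finite-dimensional space $\W\subset L^\infty(0,\tau;\R^m)$ and a finite-dimensional space $\Theta$ of signed measures on $\Xi$. Denoting by $\bar b$ the field of the plan $u\#\eta$, we require:
\begin{enumerate}
\item[(i)] for $(w,\theta)$ near $0$ in $\W\times\Theta$, it holds $\eta+\theta\in\PP(\Xi)$ and $u(\xi)+w\in\U_\tau$ for all $\xi$;
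\item[(ii)] for each $\xi$, the derivative $A_\xi$ at $0$ of $\W\ni w\mapsto X_\tau^{\bar b}(a,u(\xi)+w)$ is onto.
\end{enumerate}
We write $X_t(\xi)=X_t^{\bar b}(a,u(\xi))$. The family is a \textbf{block} from $a$ to $a'$ if $\supp\eta=\Xi$ and $X_\tau\equiv a'$. It is \textbf{unweighted} if $\Theta=\{0\}$.
\end{definition}

By (i), each $\theta\in\Theta$ has total mass zero and $|\theta|\leq C\|\theta\|\eta$. We fix a scalar product on $\W$. The right inverse $A_\xi^+$ with values in $(\ker A_\xi)^\perp$ is continuous in $\xi$.

Near $(\bar b,0,0)$ in $\mathcal X\times C(\Xi;\W)\times\Theta$, consider the $C^1$ maps
\[
\Delta(b,s,\theta)=b-V\big[X^b(a,u+s)\#(\eta+\theta)\big],\qquad E(b,s,\theta)=X_\tau^b(a,u+s),
\]
with values in $\mathcal X$ and $C(\Xi;M)$. The equation $\Delta=0$ says that $b$ is the field created by the crowd. We define the \textbf{range} of the family as
\[
R=DE(\ker D\Delta),
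\]
a subspace of the continuous vector fields along $X_\tau$. Its codimension is the \textbf{corank}. A block of corank zero is \textbf{regular}.

The operator $\partial_b\Delta$ is the identity minus a Volterra operator, hence invertible. Set $\kappa_t(x,y)=\partial_2v(x,\int K(x,\cdot)d\mu_t)K(x,y)$. Then $R$ is the set of final values $Z_\tau$ of the solutions with $Z_0=0$ of the following system, written in coordinates:
\begin{equation}\label{lin}
\left\{\begin{array}{l}
\dot Z=D(\bar b_t+fu)(X_t)Z+f(X_t)s+\beta_t(X_t),\\\noalign{\smallskip}
\beta_t(x)=\int D_y\kappa_t(x,X_t)Z_t\,d\eta+\int\kappa_t(x,X_t)\,d\theta.
\end{array}\right.
\end{equation}
For bounded $(s,\theta)$, the fields $\beta$ are uniformly smooth in $x$ and Lipschitz in $t$, so they lie in a compact subset of $\mathcal X$. Thus $Z_\tau$ is $As$ plus a compact operator. Composing with $A^+$ gives a Fredholm operator, so \emph{the corank is finite}.

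If $s$ vanishes on $\supp\eta$ and $\theta=0$, then $\beta=0$. Hence $R$ contains all $Z$ that vanish on $\supp\eta$. By Tietze's theorem, $Z\in R$ if and only if its restriction lies in the range of the family restricted to $\supp\eta$.

\begin{remark}\label{rloc}
If $f(a)$ is onto, there is a regular unweighted block of any duration $\tau>0$. Take one label and $u=0$. Since $f(X_t)$ is onto for small $t$, System \eqref{lin} is controllable both with and without the term $\beta$. A finite-dimensional $\W$ suffices for both.
\end{remark}

\begin{lemma}\label{lexist}
For all $a,a'\in M$, there is an unweighted block from $a$ to $a'$.
\end{lemma}

\begin{proof}
Glue a plan from $\delta_a$ to $\vol$ with one from $\vol$ to $\delta_a$, and repeat periodically. In the resulting field, every point at time $(2j-1)T$ can be steered to $a$ at time $2jT$, and then to every point at time $(2j+1)T$. Lemma \ref{lsus} gives a time $t$ and a normal control $u_0\in\U_t$ from $a$, with values in a compact subset of $\operatorname{int}U$.

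Restrict the periodic plan to $[0,t]$, multiply its controls by $\lambda<1$, and mix it with $\delta_{u_0}$ in proportions $1-\frac1k$ and $\frac1k$. For $\lambda$ near $1$ and $k$ large, $u_0$ remains normal in the new field. Glue on a plan back to $\delta_a$. The result has the form $\nu=(1-\frac1k)\nu_0+\frac1k\nu_1$, where all controls in $\supp\nu_1$ begin with $u_0$.

On $k$ consecutive intervals, use the average of the $k$ products $\nu_0\otimes\dots\otimes\nu_1\otimes\dots\otimes\nu_0$ with exactly one factor $\nu_1$. Each marginal is $\nu$, so the field on each interval is that of $\nu$. Every control in the support follows $u_0$ on one of the intervals, and all controls can be perturbed freely on the first part of each interval. We obtain a block from $a$ to $a$, with $\W$ the sum of the $k$ translates of the space associated with $u_0$. Finally, append a plan to $\delta_{a'}$.
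\end{proof}

Let $\B$ be a block, and let $\nu$ be a plan from its endpoint to a Dirac mass. Then $\B*\nu$ is a block, with measure $\eta\otimes\nu$, the same $\W$ and the space $\Theta\otimes\nu$.

\begin{lemma}\label{lmin}
Let $\B$ have minimal corank $c$, either among all blocks or among unweighted blocks, and let $a'$ be its endpoint. Then every $\B*\nu$ has corank $c$. Moreover, there is a subspace $H\subset T_{a'}M$ of codimension $c$ such that the range of $\B$ is
\[
R_{\B}=\Big\{Z:\int Z\,d\eta\in H\Big\}.
\]
\end{lemma}

\begin{proof}
Denote the labels of $\B*\nu$ by $(\xi,\xi')$, and the average in $\xi'$ by a bar. Before the junction, $\bar Z$ solves \eqref{lin} for $\B$ with data $(\bar s,\theta)$. At the junction, $Z-\bar Z=A(s-\bar s)$. The variations attained there are therefore exactly those with $\bar Z\in R_{\B}$. They form a space of codimension $c$. After the junction, \eqref{lin} has no source and its flow is an isomorphism. Hence $\B*\nu$ has corank $c$.

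Now let $\nu$ come from an unweighted block, given by Lemma \ref{lexist}, and add its space of variations to $\W$. By minimality, the range does not grow. Let $Z(\xi)$ be given at the junction, with $\int Zd\eta=0$. After the junction, the trajectories depend only on $\xi'$. Thus $Z$ evolves with $\beta=0$, and its final value has zero average in $\xi$. This final value is also produced by a variation in the second block with zero average in $\xi$, obtained from the right inverse $A_{\xi'}^+$. It therefore lies in the range, and the first paragraph gives $Z\in R_{\B}$. So $R_{\B}$ contains the kernel of $Z\mapsto\int Zd\eta$, which is the claim.
\end{proof}

\subsection{Prescribing the endpoints}\label{sprescribe}

We will need to move the measure $\eta$ in the weak topology. The derivative $D\Delta$ is not norm continuous under such perturbations, so we first eliminate all but finitely many components of $s$.

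Let $J_\eps u$ be the convolution of $\mathbf 1_{[2\eps,\tau-2\eps]}u$ with a standard mollifier of width $\eps$, and let $J_0u=u$. The map $(\eps,u)\mapsto J_\eps u\in\U_\tau$ is continuous. For fixed $\eps>0$, its image is bounded in $C_c^\infty((0,\tau);U)$.

Consider a normal family, and let $(x,y,b,w,\eps)$ be close to $(a,X_\tau(\xi),\bar b,0,0)$. The implicit function theorem gives a unique small $\sigma\in(\ker A_\xi)^\perp$ such that
\begin{equation}\label{sigma}
X^b_\tau\big(x,J_\eps(u(\xi)+w+\sigma)\big)=y.
\end{equation}
The neighbourhoods are uniform in $\xi$ by compactness. Let $\Gamma^\eps(\xi,x,y,b,w)$ be the corresponding trajectory. It is $C^1$ in $(x,y,b,w)$, and it and its derivatives are continuous in all variables.

Let $Y_\zeta\in C(\Xi;M)$ be targets depending smoothly on a finite-dimensional parameter $\zeta$, with $Y_0=X_\tau$. The parameter may be absent. Set
\begin{equation}\label{F}
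F(b,s,\theta,\zeta)=b-V\big[\Gamma^0(\xi,a,Y_\zeta(\xi),b,s(\xi))\#(\eta+\theta)\big].
\end{equation}

\begin{lemma}\label{lF}
At $(\bar b,0,0,0)$, the derivative $DF$ is onto if and only if $R+\operatorname{im}\partial_\zeta Y$ is the whole space. In that case, it remains onto when $s$ is restricted to a suitable finite-dimensional space, and its kernel is then finite-dimensional. After this restriction, $F$ and $DF$ are norm continuous in the unknowns and in $\eta$, for the weak topology on $\eta$.
\end{lemma}

\begin{proof}
The linear maps $P_1=D\Delta$ and $P_2=DE-\partial_\zeta Y$ are onto. The image of $DF$ is $P_1(\ker P_2)$, while $R+\operatorname{im}\partial_\zeta Y=P_2(\ker P_1)$. Each is the whole space if and only if $\ker P_1+\ker P_2$ is the whole domain.

As for $\beta$ above, $\partial_bF$ is the identity minus a compact operator. This gives the second statement. Finally, $\eta$ enters $F$ and $DF$ only through integrals of continuous Banach-valued functions on $\Xi$.
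\end{proof}

The same argument shows that, at any nearby zero where $DF$ is onto, the range of the corrected family and $\operatorname{im}\partial_\zeta Y$ span the whole space.

\begin{lemma}\label{lgate}
Consider a regular block from $a$ to $a'$, and let $r>0$ be small. Let $\Pi$ be a probability on $\Xi\times B_r(a)\times B_r(a')$ whose first marginal is within $W_1$-distance $r$ of $\eta$. Let $\pi$ be its marginal on the last two factors, and let $\|e\|\leq r$. Then there is $(b,s,\theta)$, continuous in $(\Pi,e)$ and uniformly close to $(\bar b,0,0)$ as $r\to0$, such that
\[
b=e+V\big[\Gamma^r(\xi,x,y,b,s(\xi))\#(\Pi+\theta\otimes\pi)\big].
\]
\end{lemma}

\begin{proof}
Formula \eqref{V} makes sense for signed measures. For $\Pi=\eta\otimes\delta_{(a,a')}$, $e=0$ and mollification parameter $0$, the equation is $F=0$. Restrict $s$ as in Lemma \ref{lF}. The equation and its derivative are continuous in the three parameters, for the reason given there. The implicit function theorem applies.
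\end{proof}

We use this lemma when $\Theta=\{0\}$ or $\Pi=\eta\otimes\pi$. In both cases $\Pi+\theta\otimes\pi$ is a probability.

\subsection{Existence of a regular block}

\begin{proposition}\label{preg}
There exists a regular block.
\end{proposition}

\begin{proof}
Let $\B=(\Xi,\eta,u,\W,\Theta)$ have minimal corank $c$ among all blocks, and assume $c>0$. Let $\mathcal Z\subset\PP(\U_T)$ be the set of plans $\nu$ that go from the endpoint of $\B$ to some Dirac mass $\delta_{y(\nu)}$. It is compact, and $y:\mathcal Z\to M$ is continuous and onto by \eqref{P}. We obtain a contradiction by showing that each $\nu_0\in\mathcal Z$ has a neighbourhood in $\mathcal Z$ whose image has measure zero.

\textbf{Step 1:} We parametrize the nearby motions. The block $\B*\nu_0$ is minimal. Let $H$ be its subspace from Lemma \ref{lmin}. Take a chart centred at $y(\nu_0)$ and write $\R^d=H\oplus H'$, so that $\dim H'=c$. For small $z\in\R^d$, let $\mathsf T_z$ be a smooth family of diffeomorphisms of $M$, with $\mathsf T_0=\mathrm{id}$, equal to the translation by $z$ near the origin.

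Regard $\B*\nu_0$ as a normal family on the larger label space $\widehat\Xi=\Xi\times\U_T$. Let $Y^\nu\in C(\widehat\Xi;M)$ be the endpoint map in the field of $\B*\nu$. Near $Y^{\nu_0}$ we use the chart of $C(\widehat\Xi;M)$ given pointwise by the exponential map. For $(\nu,Y)$ near $(\nu_0,Y^{\nu_0})$, let $F_{\nu,Y}$ be the map \eqref{F} with measure $(\eta+\theta)\otimes\nu$ and targets $\mathsf T_\zeta\circ Y$, where $\zeta\in H'$.

The range of the family is $\{Z:\int Z\,d(\eta\otimes\nu_0)\in H\}$. By Lemma \ref{lF}, $DF_{\nu_0,Y^{\nu_0}}$ is onto, with $s$ in a finite-dimensional space. By the implicit function theorem, all nearby zeros of $F_{\nu,Y}$ are parametrized by a point $k$ in a ball of the kernel, and $DF_{\nu,Y}$ is onto at each of them. We may take $(k,\nu,Y)$ in a convex neighbourhood of $(0,\nu_0,Y^{\nu_0})$. The zeros are continuous in $(k,\nu,Y)$, and $C^1$ along segments. Denote their last component by $\zeta(k,\nu,Y)$.

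\textbf{Step 2:} Consider a segment along which $Y$ equals a fixed $z\in H$ on $\Xi\times\supp\nu$. We prove that $\zeta$ is constant on it.

At an interior point of the segment, the corrected family restricted to $\Xi\times\supp\nu$ ends at $z+\zeta$. It is a block, with the same $\W$ and the space of weights
\[
\Theta\otimes\nu+\R\,(\eta+\theta)\otimes\dot\nu,
\]
where the dot is the derivative along the segment. These weights are admissible because $\theta$ is small and $|\dot\nu|\leq C\nu$ at an interior point. Let $R'$ be the range of this block, and regard elements of $H'$ as constant vector fields.

Since $DF_{\nu,Y}$ is onto, $R'+H'$ is the whole space. By minimality, $R'$ has codimension at least $c=\dim H'$. Hence $R'\cap H'=\{0\}$. On the other hand, the derivative along the segment of the field, the controls and the measure lies in $\ker D\Delta$, and $DE$ maps it to $\dot\zeta$. Thus $\dot\zeta\in R'\cap H'$, and $\dot\zeta=0$.

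\textbf{Step 3:} We conclude. Fix a continuous map $P:M\to M$, uniformly close to the identity, that sends a neighbourhood of the origin to the origin. For small $z\in H$, set $Y_z=\mathsf T_z\circ P\circ Y^{\nu_0}$.

Let $\nu\in\mathcal Z$ be close to $\nu_0$, and write $y(\nu)=z+\zeta'\in H\oplus H'$. Since $Y^\nu$ is uniformly close to $Y^{\nu_0}$, the map $Y_z$ equals $z$ on $\Xi\times(\supp\nu\cup\supp\nu_0)$. The map $Y'=\mathsf T_{\zeta'}^{-1}\circ Y^\nu$ equals $z$ on $\Xi\times\supp\nu$. The uncorrected motion $\B*\nu$ is a zero of $F_{\nu,Y'}$ with last component $\zeta'$. Applying Step 2 to two segments, we get, for some $k$,
\[
\zeta'=\zeta(k,\nu,Y')=\zeta(0,\nu,Y_z)=\zeta(0,\nu_0,Y_z).
\]
So $y(\nu)$ lies on the graph of a fixed continuous function of $z\in H$. Since $c>0$, this graph has measure zero.
\end{proof}

\section{Exact control of microscopic models}\label{smicro}

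In this section, we prove Theorem \ref{thmicro}. Agents have a fixed mass, so we need a block that is regular without weights.

\begin{proposition}\label{pmicro}
If there is a regular unweighted block of duration $\tau$, then System \eqref{micro} is exactly controllable at time $2T+\tau$.
\end{proposition}

\begin{proof}
Otherwise there are pairs $X^0,X^1$ that cannot be joined, along a sequence with $N\to\infty$ and with $\mu_{X^0},\mu_{X^1}$ convergent. Let $a,a',r$ be as in Lemma \ref{lgate}. By Lemmas \ref{lgather} and \ref{lapprox}, for large $N$ we can steer $X^0$ in time $T$ to points $x_i\in B_r(a)$. In the same way, there are points $y_i\in B_r(a')$ that can be steered to $X^1$ in time $T$. Choose labels $\xi_i$ whose empirical measure is close to $\eta$. Lemma \ref{lgate}, with $\Pi=\frac1N\sum_i\delta_{(\xi_i,x_i,y_i)}$ and $e=0$, gives a solution of \eqref{micro} from $(x_i)$ to $(y_i)$. This is a contradiction.
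\end{proof}

\subsection{The obstruction}

Along a plan $\eta$ with field $b$, the adjoint of \eqref{lin} is
\begin{equation}\label{adj}
-\dot p=p\,D(b_t+fu)(X_t)+dh_t(X_t),\qquad h_t(y)=\int p_t\,\kappa_t(X_t,y)\,d\eta.
\end{equation}
A direct computation gives
\begin{equation}\label{dual}
\frac d{dt}\int pZ\,d\eta=\int p\,f(X_t)s\,d\eta+\int h_t(X_t)\,d\theta.
\end{equation}
Let the plan start from $\delta_a$, and fix an initial covector $p_0\in T_a^*M$. Once $h$ is known, \eqref{adj} defines $p_t(u)$ along $X_t(u)=X_t^b(a,u)$ for every $u\in\U_\tau$, even outside the support. It is continuous in $u$ and in the plan.

\begin{lemma}\label{lcov}
Assume that no unweighted block is regular. Then there are $a$ and $p_0\neq0$ such that, for every plan starting from $\delta_a$, of any duration $\tau$:
\begin{enumerate}
\item[(a)] if the plan ends at a Dirac mass, then $p_\tau$ is a nonzero constant on its support;
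\item[(b)] $p_t(u)f(X_t(u))=0$ for all $t$ and all $u\in\U_\tau$;
\item[(c)] if $u$ is normal and $X_\tau(u)=X_\tau(u')$, then $p_\tau(u)=p_\tau(u')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\B$ have minimal corank among unweighted blocks. Let $a$ be its endpoint, and let $p_0\neq0$ vanish on the space $H$ of Lemma \ref{lmin}. Denote the plan by $\nu$.

\textbf{Item (a).} By \eqref{dual}, the functional $Z\mapsto\int p_\tau Z\,d(\eta\otimes\nu)$ vanishes on the range of $\B*\nu$. This block is minimal, so its range contains all $Z$ of zero average. Hence $p_\tau$ is constant on $\supp\nu$. It is nonzero because the flow of \eqref{adj} is invertible.

\textbf{Item (b).} Suppose first that the controls of $\nu$ take values in $\lambda U$, with $\lambda<1$. Extend $\nu$ to a plan $\nu'$ ending at a Dirac mass. Any $w\in L^\infty(0,\tau;\R^m)$ may be added to the space $\W$ of $\B*\nu'$, and by minimality the range does not grow. Then \eqref{dual} gives (b) for $u\in\supp\nu$. In general, apply this to $(1-\eps)\nu+\eps\delta_u$ with all controls multiplied by $\lambda$, and let $\eps\to0$, $\lambda\to1$.

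\textbf{Item (c).} Consider the plan $(1-2\eps)\nu+\eps\delta_{u+w}+\eps\delta_{u'}$. Since $u$ is normal, the implicit function theorem gives $w=w(\eps)\to0$ such that $u+w$ and $u'$ have the same endpoint in its field. Glue on a plan ending at a Dirac mass. The two atoms are at the same position, so they have a common continuation in the support. Along it, the difference of their covectors solves a homogeneous linear equation, and it vanishes at the end by (a). Hence it vanishes at time $\tau$. Let $\eps\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thmicro}}

\textbf{Item (i)} is Proposition \ref{pequiv}. For Items (ii) and (iii), by Proposition \ref{pmicro}, it suffices to contradict the conclusion of Lemma \ref{lcov}.

\textbf{Item (ii).} Necessity is clear. Suppose that the system of $N$ agents is controllable at one time. Lemma \ref{lsus}, applied on $M^N$, gives a trajectory with controllable linearization that starts from distinct points $x_1,\dots,x_N$. Take a plan from $\delta_a$ to their empirical measure. Let $\bar p_i$ be the average of $p_T$ over the controls ending at $x_i$.

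For any glued continuation, the conditional average of $p$ given the second part solves the adjoint system of that part, with initial values $\bar p_i$. Continue first by the chosen trajectory. Then (b) and controllability of the linearization give $\bar p_i=0$ for all $i$. Continue instead by a plan ending at a Dirac mass. Then the final average of $p$ is zero, against (a).

\textbf{Item (iii).} Let $\B=(\Xi,\eta,u,\W,\Theta)$ be a regular block, given by Proposition \ref{preg}. Let $\B_0$ be a block from $a$ to the starting point of $\B$, with space of variations $\W_0$, and let $u_0$ be one of its controls. Let $\nu$ be a plan from the endpoint of $\B$ to $\vol$. We work in the field of $\B_0*\B*\nu$, of total duration $\tau$.

Let $\mathcal C$ be the convex set of controls $(u_0+w)*u'$, with $w$ in a small open ball of $\W_0$ and $u'$ any admissible control. All of them are normal, and $X_\tau(\mathcal C)=M$. By (c), there is a one-form $\alpha$ on $M$ such that $p_\tau=\alpha(X_\tau)$ on $\mathcal C$. Define on $\mathcal C$
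\[
S=\int_0^\tau h_t(X_t)\,dt.
\]
If $Z$ is the variation of a single trajectory in the fixed field, then \eqref{adj} and (b) give $\frac d{dt}(pZ)=-dh_t(X_t)Z$. Therefore
\[
dS=-\alpha(X_\tau)\,dX_\tau.
\]
The map $w\mapsto X_\tau$ has smooth local sections, so $\alpha$ is smooth and locally exact. Since $H^1(M;\R)=0$, we have $\alpha=d\varphi$. Thus $S+\varphi(X_\tau)$ is constant on the convex set $\mathcal C$.

Apply this to the controls $u_0*u(\xi)*u_1$, with $\xi\in\Xi$ and $u_1$ fixed. Their trajectories coincide outside the time interval $I$ of $\B$. Hence $\int_Ih_t(X_t(\xi))\,dt$ does not depend on $\xi$, and its integral against each $\theta\in\Theta$ is zero. By (a), $p$ is a nonzero constant at the beginning of $I$, so on $I$ it is a nonzero solution of the adjoint system of $\B$. By \eqref{dual} and (b), its value at the end of $I$ annihilates the range of $\B$. This contradicts regularity.

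\textbf{Item (iv).} Write a given time larger than $2T_a$ as $2T+\tau$, with $T>T_a$ and $\tau$ small. Remark \ref{rloc} and Proposition \ref{pmicro} give the upper bound, and Item (i) gives the lower one.

For the last statement, we remove collisions from the proof of Proposition \ref{pmicro}. In the first phase, suppose that $x_i(t)=x_j(t)$ with $i\neq j$. By uniqueness for the uncontrolled equation, one of the two agents, say $i$, was in $\omega$ at an earlier time. At first order, variations of $u_i$ produce any displacement $z$ of this agent alone at that time. By Gronwall's lemma, the field then varies by $O(|z|/N)$. Hence $x_j(t)$ varies by $O(|z|/N)$, while $x_i(t)$ varies by at least $|z|/C-O(|z|/N)$.

For large $N$, the difference $x_i(t)-x_j(t)$ is therefore a submersion in the controls. The collision times form a compact set, so finitely many smooth compactly supported variations suffice. Since $d\geq2$, Sard's theorem gives an arbitrarily small perturbation without collisions. The last phase is treated in the same way, backward in time.

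For $\tau$ and $r$ small, the middle phase takes place in $\omega$ with small controls. There, any small smooth perturbation of the paths is realized by controls in $U$. A generic one, compactly supported in time, has no collisions. Finally, set $u(t,x)=\sum_i\phi_i(t,x)u_i(t)$, where the $\phi_i$ are smooth bump functions with values in $[0,1]$ and disjoint supports, equal to $1$ at $x_i(t)$. \qed

\section{Exact control of macroscopic models}\label{smacro}

In this section, we prove Theorem \ref{thmacro}. Most of the crowd is gathered, sent through a regular block, and spread out again. A small uncontrolled part keeps the density positive.

\begin{proof}[Proof of Theorem \ref{thmacro}]
Take a regular block from $a$ to $a'$, of duration $\tau$, given by Proposition \ref{preg}. We prove Item (i) with $T'=2T+\tau$. Item (ii) then follows from Remark \ref{rloc}.

Let $r$ be given by Lemma \ref{lgate}. Let $r'\leq\min(r,1)$ be given by Lemma \ref{lgather}, both forward for $a$ and backward for $a'$. Set $\delta=r'/2$. Fix $\widetilde V$ as in the statement and $\rho^0,\rho^1\in\mathcal D$. Let $(\chi_j,g_j)$ gather $\rho^0$ in $B_r(a)$, and let $(\chi'_l,g'_l)$ gather $\rho^1$ in $B_r(a')$ backward in time.

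\textbf{Step 1:} We define a map on curves. Let $\mathcal L$ be the set of curves $[0,T']\to\PP(M)$ that are Lipschitz for $W_1$, with constant $\sup|V|+\sup|fu|+1$. It is compact and convex. Let $\gamma>0$ be small. For $(\mu,\nu)\in\mathcal L^2$, set
\[
\tilde b=\widetilde V[(1-\gamma)\mu+\gamma\nu],\qquad e=\tilde b-V[\mu].
\]
Then $\|e\|\leq\delta+C\gamma\leq r'$. Define
\[
\nu'_t=X^{\tilde b}_t(\cdot,0)\#\rho^0,\qquad \hat\rho^1=\frac{\rho^1-\gamma\nu'_{T'}}{1-\gamma}.
\]
The density of $\nu'_{T'}$ is smooth and bounded independently of $(\mu,\nu,\gamma)$. So, for small $\gamma$, the density $\hat\rho^1$ belongs to $\mathcal D$ and is as close to $\rho^1$ as we wish.

We define a curve $\mu'$ in three pieces, always with the external field $e$.
\begin{enumerate}
\item On $[0,T]$, it is the curve of the plan $\sum_j\chi_j\rho^0\otimes\delta_{g_j}$. It ends in $B_r(a)$.
\item On $[T+\tau,T']$, it is the curve of the backward plan $\sum_l\chi'_l\hat\rho^1\otimes\delta_{g'_l}$. It starts in $B_r(a')$.
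\item On $[T,T+\tau]$, it is given by Lemma \ref{lgate} with $\Pi=\eta\otimes\mu'_T\otimes\mu'_{T+\tau}$.
\end{enumerate}
The map $(\mu,\nu)\mapsto(\mu',\nu')$ is continuous from $\mathcal L^2$ to itself. By Schauder's theorem, it has a fixed point. At this point, the field in all three pieces is $V[\mu]+e=\tilde b$. Thus $(1-\gamma)\mu+\gamma\nu$ is the curve of a plan for $\widetilde V$, and it goes from $\rho^0$ to $\rho^1$.

\textbf{Step 2:} We put this plan in the form required by Lemma \ref{lsmooth}. An agent of $\mu$ is described by indices $j,l$, a label $\xi$ with law $\eta+\theta$, and endpoints $(x,y)$ with density $\chi_j\rho^0(x)\,\chi'_l\hat\rho^1(y)$. Its control is
\begin{equation}\label{control}
g_j*J_r\big(u(\xi)+s(\xi)+\sigma\big)*g'_l,
\end{equation}
where $g'_l$ is read forward in time and $\sigma$ is given by \eqref{sigma}. Identify $(\ker A_\xi)^\perp$ with $\R^d$ by means of $A_\xi^+$.

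Fix $(j,l,\xi)$. The field $\tilde b$ is smooth in space, and the flows in the first and last pieces are diffeomorphisms. Hence $(x,y)\mapsto(x,\sigma)$ is a smooth diffeomorphism from a neighbourhood of $\supp\chi_j\times\supp\chi'_l$ onto its image. Its inverse is given by the endpoint map of \eqref{control}. In the variables $(x,\sigma)$, the agents thus have a smooth compactly supported density $q_{jl\xi}(x,\sigma)$. By compactness of $\Xi$, its derivatives are bounded uniformly in $\xi$.

For fixed $(j,l,\xi,\sigma)$, the control \eqref{control} does not depend on $x$, and these controls are bounded in each $C^k$. The uncontrolled part $\gamma\rho^0\otimes\delta_0$ has a positive density. Lemma \ref{lsmooth}, applied to $\widetilde V$, gives a smooth control steering $\rho^0$ to $\rho^1$ at time $T'$.
\end{proof}

\section{Examples}\label{sex}

\subsection{Example 1: strong short-range interactions}

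\begin{proof}[Proof of Corollary \ref{cor}]
We first gather $N$ agents at the origin. An agent is \emph{free}, and receives no control, until it first meets $\Sigma$. It is then moved inside $\Sigma$ to the origin, at constant velocity and in one unit of time, and it is held there. The set $U$ allows this.

Let $m(t)$ be the fraction of free agents and $m'(t)$ the fraction in transit. Then $m$ is non-increasing and $\int_0^\infty m'\leq1$. Agents at the origin exert no force on free ones, and forces between free agents cancel since $K$ is odd. Therefore
\[
\frac1N\sum_{i\text{ free}}\dot x_i^{(1)}\geq c\,m-k\,m'.
\]
While an agent is free, its first coordinate stays in $(\ell,1-\ell)$. Integration gives $c\,t\,m(t)\leq1+k$. Hence $k\,m(t_1)\leq c/2$ for $t_1=2k(1+k)/c^2$.

After time $t_1+1$, the fraction of agents that are free or in transit is at most $m(t_1)$. Every free agent then satisfies $\dot x_i^{(1)}\geq c/2$. So all agents are at the origin at time $G=t_1+2+2/c$.

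The same argument applies backward in time. Hence System \eqref{micro} is exactly controllable at time $2G$, and $T_a\leq2G$ by Theorem \ref{thmicro}\,(i). Theorem \ref{thmacro}\,(ii) gives $T_e\leq4G$.
\end{proof}

\subsection{Example 2: a system on the two-torus}

On $(\R/2\pi\mathbb Z)^2$, with $U=[-1,1]$, consider
\[
\dot x_i=\sin y_i-\frac1N\sum_{j=1}^N\sin y_j,\qquad \dot y_i=u_i.
\]
The sum $\sum_ix_i$ is conserved modulo $2\pi$. Thus no finite number of agents is exactly controllable.

Nevertheless, \eqref{P} holds for large $T$. Fix $y^0,y^1$, and consider the convex set of controls whose integral is a representative of $y^1-y^0$ in $[-\pi,\pi]$. On it, $D=\int_0^T\sin y\,dt$ takes values above $T-C$ and below $C-T$, for an absolute constant $C$. For large $T$, it therefore takes every value in $[-2\pi,2\pi]$.

Take any coupling of two finitely supported measures. If $x^1-x^0\equiv D_0\in[0,2\pi)$, choose $D=D_0$ with probability $1-D_0/2\pi$, and $D=D_0-2\pi$ otherwise. The average of $D$ is zero, so the interaction has no net effect on $[0,T]$, and each agent reaches its target. Compactness gives \eqref{P} for all measures. By Theorem \ref{thmacro}, the macroscopic model is exactly controllable by smooth controls.

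\appendix
\section{Normal controls for one agent}

The following lemma is a form of Sussmann's theorem \cite{Sus,GS}. We include the proof because our field depends on time.

\begin{lemma}\label{lsus}
Let $b$ be a continuous curve of $C^1$ vector fields on $[0,\infty)$. Assume that, for some increasing sequence $t_j\to\infty$, every point at time $t_j$ can be steered to every point at time $t_{j+1}$ in the field $b$. Then from each $a\in M$ there is a normal control with values in a compact subset of $\operatorname{int}U$.
\end{lemma}

\begin{proof}
Call rank of $u\in\U_t$ the rank at $0$ of $L^\infty\ni w\mapsto X_t^b(a,u+w)$. It is lower semicontinuous and does not decrease when $u$ is extended in time. Its maximum $k$ is thus attained by some $u_0\in\U_{t_j}$ with values in $\lambda U$, $\lambda<1$. Let $\W$ be a $k$-dimensional space on which the derivative is injective. Assume $k<d$.

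Let $E(w,u)$ be the endpoint at time $t_{j+1}$ of $(u_0+w)*u$, and fix a control $u_1$. Choose coordinates $E=(E_1,E_2)\in\R^k\times\R^{d-k}$ with $\partial_wE_1(0,u_1)$ invertible. Solve $E_1(w(z,u),u)=z$ for $z$ near $E_1(0,u_1)$ and $u$ in a convex neighbourhood of $u_1$.

Along a segment in $u$, the derivative of $E(w(z,u),u)$ lies in the image of $\partial_wE$, by maximality of $k$. Its first component is zero, so it is zero. Hence, for $u$ near $u_1$, the point $E(0,u)$ lies on the graph of $z\mapsto E_2(w(z,u_1),u_1)$, which has measure zero. By compactness, finitely many such graphs contain all the points $E(0,u)$. These points fill $M$, a contradiction.
\end{proof}

\end{document}
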